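# THE CRITICAL WINDOW FOR MLE EXISTENCE IN MULTINOMIAL LOGISTIC REGRESSION

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines the probability that multinomial logistic regression has a finite maximum-likelihood estimator at its phase transition. For $n$ observations, $d$ Gaussian features and a fixed number of classes, this probability is known to approach zero or one when $d/n$ stays away from a critical value $\kappa_\star$. We first confine the transition to $|d-\kappa_\star n|=O(\sqrt n)$ for every signal covariance and true intercept. Our main result describes this window. If the population problem has unique multipliers, the probability at $d=\kappa_\star n+\tau\sqrt n$ converges to $\Phi(-\tau/\sigma)$, with an explicit $\sigma>0$. Both results hold whether or not an intercept is fitted. The uniqueness condition holds for all binary models, for almost all three-class models, and near every exchangeable model with any number of classes. It cannot be dropped: we construct a three-class model whose window is not Gaussian.

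## 1 Introduction

A softmax model fitted by maximum likelihood has finite coefficients only if the training data cannot be separated, and every added feature makes separation more likely. For Gaussian features the change is abrupt. Its location does not give the probability of a finite estimate for a design near the boundary, nor does it say how near is near. We address both questions for a fixed number $K$ of classes.

Separation was identified as the obstruction by Silvapulle (1981) and Albert & Anderson (1984). For two classes, Cover (1965) gave an exact formula under random labels, and Candès & Sur (2020) found the threshold under a logistic signal, with a window of $O(\sqrt n)$ features. For several classes, Asgari et al. (2025) determined when an MLE of bounded norm exists. The closest work is Anonymous (2026, Theorems 2.3 and 2.5). It proves that the existence probability tends to zero or one when $n/d$ has a limit below or above an explicit constant $\alpha_\star$. It gives no width and excludes the critical ratio.

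**Our contributions.** We bound the width of the transition by $O(\sqrt n)$ features for all parameters (Theorem 2.2). We then find the limiting probability throughout the window under a uniqueness condition (Theorem 2.4). In particular, the probability at the threshold tends to $1/2$, and the order $\sqrt n$ is exact. We verify the condition for almost every three-class model and on open sets of parameters for every $K$ (Proposition 3.1). Finally, we show that a tie between two submodels can destroy the Gaussian law (Proposition 3.2).

The difficulty for $K\ge3$ is that all class predictors lie in one random subspace of $\mathbb R^n$. Their joint span is therefore not a uniformly random subspace of $\mathbb R^{n(K-1)}$. This rules out a direct use of the kinematic formula (Amelunxen et al., 2014) and of the central limit theorems for conic intrinsic volumes (Goldstein et al., 2017; Kabluchko, 2026), which are the natural tools when $K=2$. We instead construct a coupling that exchanges the feature columns, one at a time, for a single $n\times(K-1)$ Gaussian matrix.

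Related work extends the comparison of Gordon (1988) to matrix variables. Ghane et al. (2026) prove a convex min–max theorem, and Bosch (2026) proves a one-sided inequality without convexity. Both compare values to leading order, and both show that the corresponding exact finite-size inequality fails. A limit law requires the critical dimension to be followed in distribution, with error $o(\sqrt n)$.

## 2 Model and Critical Window

**Notation.** We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_*$ for the Frobenius, operator and nuclear norms, and $\mathcal C^\circ$ for a polar cone. The variable $Z$ is an independent standard normal with distribution function $\Phi$, and $\le_{\rm st}$ is stochastic order.

### 2.1 Multinomial logistic model

Put $q=K-1$. The observations $(x_i,Y_i)$ are independent, with $x_i\sim N(0,\Sigma_x)$ in $\mathbb R^d$, $\Sigma_x\succ0$ and $d\ge q$. Given $x_i$, the log-odds of classes $1,\dots,q$ against class $0$ are $\Theta_0^\top x_i+b_0$. The fit may include or omit an intercept.

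**Assumption 2.1.** The quantities $K\ge2$, $b_0\in\mathbb R^q$ and $S=\Theta_0^\top\Sigma_x\Theta_0\succeq0$ are fixed.

An invertible change of features makes them standard Gaussian, with log-odds $b_0+S^{1/2}z_0$, where $z_0$ holds the first $q$ coordinates. Set $t=(z_0,1)$ if an intercept is fitted and $t=z_0$ otherwise, and write $\xi=(t,Y)$. Let
$$\mathcal C_y=\{v\in\mathbb R^q:v_y\ge v_j\text{ for }0\le j\le q\},\qquad v_0=0.$$
By the separation criterion, the MLE fails to exist exactly when some nonzero $V\in\mathbb R^{n\times q}$ has its columns in the span of the design and its rows $V_i$ in $\mathcal C_{Y_i}$.

Append independent noise features one at a time, and let $d_n\ge q$ be the first dimension at which this happens. Then
$$\mathbb P\{\text{MLE exists in dimension }d\}=\mathbb P\{d_n>d\}.$$

### 2.2 Width of the transition

Let $\kappa_\star\in(0,1)$ be the reciprocal of the threshold of Anonymous (2026) for the chosen fit. Section 2.3 recalls its characterization.

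**Theorem 2.2.** *Under Assumption 2.1 there is $C=C(K,S,b_0)$ such that, for all $n\ge1$ and $\tau>0$,*
$$\mathbb P\{|d_n-\kappa_\star n|>\tau\sqrt n\}\le C/\tau.$$

The proof is in Appendix B. It contains the earlier phase transition for fixed $S$. The passage to converging $S$ is then Proposition G.1 of that paper.

### 2.3 Limit law inside the window

Let $A\in\mathbb R^{q\times r}$ be injective, with $r\ge1$, and let $z\sim N(0,I_r)$ be independent of $\xi$. A *correction* is a square-integrable function $u(z,\xi)\in\mathbb R^r$. We use two kinds of constraint:
$$A(z-u)+Mt\in\mathcal C_Y\quad\text{a.s., for some matrix }M;\tag{1}$$
$$A(z-u)\in(\mathcal C_Y\cap\mathcal U)^\circ\quad\text{a.s.},\qquad \mathbb E[ut^\top]=0.\tag{2}$$
In (2), $\mathcal U$ is a subspace containing the range of $A$. For either constraint, the *moment set* $\mathcal Q$ consists of the matrices $B\succeq\mathbb E[uu^\top]$ with $u$ admissible. It is convex.

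We call $A$ a *primal witness at level $\kappa$* if $\kappa I\in\mathcal Q$ under (1). We call it a *dual witness on $\mathcal U$ at level $\kappa$* if $(1-\kappa)I\in\mathcal Q$ under (2). We take two population facts from Anonymous (2026, Propositions B.2 and B.6, Theorem B.5, Lemma F.3):

- **(F1)** Primal witnesses exist at every level in $(\kappa_\star,1)$ and at no level below $\kappa_\star$.
- **(F2)** Invertible dual witnesses on $\mathbb R^q$ exist at every level in $(0,\kappa_\star)$.

A *chain at level $\kappa$* is a list $A_1,\dots,A_s$ whose ranges decompose $\mathbb R^q$ orthogonally, with $A_l$ a dual witness at level $\kappa$ on $\mathcal U_l=\operatorname{range}[A_l,\dots,A_s]$. A primal witness and a chain always exist at level $\kappa_\star$ (Appendix B.1).

A *multiplier* of a witness is a trace-one $\Lambda\succeq0$ such that $\langle\Lambda,\cdot\rangle$ is minimized over $\mathcal Q$ at the witness's point, $\kappa I$ or $(1-\kappa)I$. There is none exactly when that point is interior. By (F1), a primal witness at level $\kappa_\star$ has at least one.

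**Definition 2.3.** The threshold is *simple* if, at level $\kappa_\star$, some primal witness has only one multiplier and some chain has at most one multiplier in total.

**Theorem 2.4.** *Suppose Assumption 2.1 holds and the threshold is simple. Let $\Lambda$ be the multiplier of the primal witness in Definition 2.3, and let $u$ be a correction for it with $\mathbb E[uu^\top]\preceq\kappa_\star I$. Then*
$$\boxed{\sigma^2:=\operatorname{Var}(u^\top\Lambda u)-2\kappa_\star\operatorname{tr}(\Lambda^2)}\tag{3}$$
*is finite and positive, and $(d_n-\kappa_\star n)/\sqrt n$ converges in law to $N(0,\sigma^2)$. Equivalently,*
$$\sup_{d\ge q}\left|\mathbb P\{\text{MLE exists}\}-\Phi\!\left(\frac{\kappa_\star n-d}{\sigma\sqrt n}\right)\right|\longrightarrow0.$$

The proof is completed in Appendix D.

**Proof strategy.** Each witness defines a cone of $n\times r$ matrices. The number of Gaussian columns needed to fill out that cone bounds $d_n$ from one side. Appendix A compares this number with a Gaussian distance, and Appendix B deduces Theorem 2.2. With a unique multiplier, the smoothing used in the comparison has the same cost at both ends and cancels. This gives a one-sided Gaussian bound (Appendix C). The primal and dual bounds both have mean zero, which forces equality in law.

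## 3 Interpreting the Limit Law

### 3.1 Which thresholds are simple

Put $\psi(s)=\mathbb E(Z-s)_+^2$. For disjoint nonempty sets of classes $I,J$, define the binary threshold
$$\kappa_{I|J}=\min_\theta\mathbb E\big[\mathbf 1_{\{Y\in I\}}\psi(\theta^\top t)+\mathbf 1_{\{Y\in J\}}\psi(-\theta^\top t)\big].$$

**Proposition 3.1.** *The threshold is simple in each of the following cases.*

*(a) $K=2$.*

*(b) $K=3$, unless $\kappa_{a|b}=\kappa_{c|ab}=\kappa_\star$ for some ordering $a,b,c$ of the classes. The excluded $(S,b_0)$ have Lebesgue measure zero.*

*(c) $K$ is arbitrary, and there are an invertible $A$, a matrix $M$ and a trace-one $\Lambda\succ0$ with the following property. If $z-u$ is the $\Lambda$-nearest point to $z$ in $\{x:Ax+Mt\in\mathcal C_Y\}$, then*
$$\mathbb E[uu^\top]=\mathbb E[uz^\top]=\kappa I,\qquad\mathbb E[ut^\top]=0.\tag{4}$$
*Here $\kappa=\kappa_\star$, formula (3) applies to this $(u,\Lambda)$, and the threshold is simple throughout a neighborhood of $(S,b_0)$. System (4) is solvable for every exchangeable model, meaning $b_0=0$ and $S=\vartheta^2(I+\mathbf 1\mathbf 1^\top)$ with $\vartheta\ge0$.*

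*(d) $K\ge3$, an intercept is fitted, and $b_{0,q}$ is sufficiently negative given the other parameters.*

The proof is in Appendix E.

### 3.2 Exchangeable and null benchmarks

In an exchangeable model, let $\mathcal D_y=(I+\mathbf 1\mathbf 1^\top)^{-1/2}\mathcal C_y$. Put $W=\operatorname{dist}^2(z+cz_0,\mathcal D_Y)$, where $c\in\mathbb R$ minimizes $\mathbb EW$. The solution of (4) in Appendix E gives
$$\kappa_\star=\mathbb EW/q,\qquad\sigma^2=(\operatorname{Var}W-2\mathbb EW)/q^2.$$

At zero signal $c=0$, and $W$ is a chi-square mixture whose degrees of freedom $N$ follow the intrinsic volumes of $\mathcal D_0^\circ$ (McCoy & Tropp, 2014). Hence
$$\kappa_\star=\mathbb EN/q,\qquad\sigma^2=\operatorname{Var}(N)/q^2.$$
For $K=2$ this is Cover's binomial variance $1/4$. For $K=3$ the law of $N$ is $(\frac13,\frac12,\frac16)$, so $\sigma^2=17/144$. For $K=4$ it is $(\frac14,\frac12-\nu,\frac14,\nu)$, with $\nu=(3\arccos\frac13-\pi)/(4\pi)$.

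### 3.3 A tie can make the window non-Gaussian

**Proposition 3.2.** *Let $K=3$ and fit an intercept. There are $\vartheta,\epsilon>0$ such that, for*
$$S=\vartheta^2\begin{pmatrix}1&-1\\-1&1\end{pmatrix},\qquad b_0=-(\log\epsilon)\mathbf 1,$$
*no subsequential limit of $(d_n-\kappa_\star n)/\sqrt n$ is Gaussian, of any mean or variance.*

In this model a rare class lies between two common ones. Separation can begin by isolating the rare class or by splitting the common classes. The two routes have the same threshold but different fluctuations (Appendix F).

## 4 Comparison with Reported Simulations

Theorem 2.4 predicts that the 10% and 90% quantiles of $n/d_n$ differ by about $2.563\,\sigma/(\kappa_\star^2\sqrt n)$. Anonymous (2026, Table 2) reports this width for null models at $n=2000$.

| $K$ | $\sigma^2$ | Predicted width | Reported, no intercept | Reported, intercept |
|---|---|---|---|---|
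| 2 | $1/4$ | 0.115 | [0.107, 0.112] | [0.109, 0.114] |
| 3 | $17/144$ | 0.113 | [0.115, 0.121] | [0.112, 0.119] |
| 4 | 0.0742 | 0.119 | [0.102, 0.200] | [0.102, 0.200] |

The brackets reflect grid resolution and omit the sampling error of 100 repetitions. We ran no new simulations, and no proof uses these numbers.

## 5 Discussion

The multinomial transition occupies $O(\sqrt n)$ features, and at a simple threshold its profile is an explicit Gaussian. We have not shown that almost every threshold is simple when $K\ge4$. We have also not identified the limit at a tie. Proposition 3.2 suggests that minima of correlated Gaussian variables appear there.

## A A Column-by-Column Gaussian Comparison

In this appendix $C$ depends only on $r$. Let $\gamma_1,\gamma_2,\dots$ be independent $N(0,I_n)$ vectors, and let $g$ be an independent standard Gaussian $n\times r$ matrix. Let $L_i$ be the space of $n\times r$ matrices with columns in $\operatorname{span}(\gamma_1,\dots,\gamma_i)$. Write
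$$\mathbb B=\{O\in\mathbb R^{n\times r}:\|O\|\le1\},\qquad\rho(x,\mathcal T)=\inf_{y\in\mathcal T}\|x-y\|.$$

### A.1 Smoothing

Fix a nonempty convex set $\mathcal T$, integers $0\le k<m\le n$, and $\beta\ge(nm)^{1/4}$. Put
$$j=m-k,\qquad\eta=(nm/\beta)^{1/3}\le\beta,\qquad\lambda=\sqrt{\beta\eta}.$$
For $0\le i\le k$ define
$$f_i(x)=\inf_y\Big\{\rho(y,\mathcal T+L_i)+\frac{|x-y|^2}{2\beta}\Big\},\qquad F_i(x)=\min_{O\in\mathbb B}\Big\{f_i(x-(k-i)O)+\frac\eta2|O|^2\Big\}.$$
The Moreau envelope $f_i$ is convex and satisfies $0\le\rho(\cdot,\mathcal T+L_i)-f_i\le\beta/2$. Its gradient is $1/\beta$-Lipschitz and has nuclear norm at most one. In particular, $F_i$ is 1-Lipschitz.

Let $O_i(x)$ be the minimizer, and let $P_i(x)=\nabla f_i(x-(k-i)O_i(x))$. Optimality says that $O_i$ is the Euclidean projection of $(k-i)P_i/\eta$ onto $\mathbb B$. Adding the cocoercivity inequalities for $\nabla f_i$ and for this projection gives, for increments between any two points,
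$$\beta|\Delta P_i|^2+\eta|\Delta O_i|^2\le\langle\Delta P_i,\Delta x\rangle.$$
Hence $P_i$ and $O_i$ are bounded and $1/\lambda$-Lipschitz, and
$$|\Delta P_i|\,|\Delta O_i|\le\langle\Delta P_i,\Delta x\rangle/(2\lambda).\tag{5}$$

### A.2 The coupling

Start from $x_k=\sqrt j\,g$. For $i=k,\dots,1$, put $O=O_{i-1}(x_i)$, draw fresh independent $\epsilon_i,\zeta_i'\sim N(0,I_r)$, and set
$$\zeta_i=O^\top\gamma_i+(I-O^\top O)^{1/2}\epsilon_i,\qquad\gamma_i'=\gamma_i+O(\zeta_i'-\zeta_i),\qquad x_{i-1}=x_i-\gamma_i'\zeta_i^\top.$$

Let $\mathcal F_i$ be generated by $g$, $\gamma_1,\dots,\gamma_{i-1}$ and $(\gamma_l',\zeta_l)_{l>i}$. The matrix $O$ is $\mathcal F_i$-measurable. If $\gamma_i$ is independent of $\mathcal F_i$, a covariance calculation shows that $(\gamma_i',\zeta_i)$ is standard Gaussian given $\mathcal F_i$. Downward induction therefore shows that $g$, $\gamma_1,\dots,\gamma_i$ and $(\gamma_l',\zeta_l)_{l>i}$ are independent standard Gaussians for every $i$.

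Given $(\zeta_l)_{l>i}$, the rows of $x_i$ are thus independent centered Gaussians with covariance
$$\Sigma_i=jI+\sum_{l>i}\zeta_l\zeta_l^\top,\qquad\mathbb E\|\Sigma_i^{-1}\|\le\frac C{m-i}.\tag{6}$$
For the bound, use $\Sigma_i\succeq jI$ when $k-i\le\max(j,2r+2)$. Otherwise use the expected trace $r/(k-i-r-1)$ of an inverse Wishart matrix.

Put $\Lambda_i=O_{i-1}(x_i)^\top P_{i-1}(x_i)$. This matrix is symmetric, bounded and $\mathcal F_i$-measurable.

**Lemma A.1.** *For $1\le i\le k$,*
$$F_i(x_i)\le F_{i-1}(x_{i-1})+\langle\Lambda_i,I-\zeta_i\zeta_i^\top\rangle+\zeta_i'^\top\Lambda_i\zeta_i+e_i,\tag{7}$$
*where $\sum_i\mathbb E|e_i|\le C\eta$. Moreover,*
$$\|F_{i-1}(x_{i-1})-F_{i-1}(x_i)\|_{L^2}\le C\sqrt{n/(m-i)}.\tag{8}$$

*Proof.* Write $x=x_i$, $x'=x_{i-1}$ and $\nu=(\zeta-\zeta')\zeta^\top$, dropping the index $i$. Let $P(\cdot),O(\cdot)$ be the maps of index $i-1$, with values $P,O$ at $x$ and $P',O'$ at $x'$.

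We have $f_i(\cdot)\le f_{i-1}(\cdot-\gamma\zeta^\top)$ and $x-\gamma\zeta^\top=x'-O\nu$. Using $O'$ as a competitor in $F_i(x)$ gives
$$F_i(x)\le f_{i-1}\big(x'-(k-i+1)O'+O'-O\nu\big)+\tfrac\eta2|O'|^2.$$
Smoothness of $f_{i-1}$ now yields (7), with
$$e_i=\langle P',O'-O\rangle+\langle O^\top(P'-P),I-\nu\rangle+|O'-O\nu|^2/(2\beta).$$

*An exchangeable pair.* Condition on $\gamma_1,\dots,\gamma_{i-1}$ and $(\zeta_l)_{l\ge i}$. Put $a^2=\zeta^\top\Sigma_i^{-1}\zeta$. Then $x=x^\perp+\chi\zeta^\top/a$, where $\chi=x\Sigma_i^{-1}\zeta/a$ is standard Gaussian and independent of $x^\perp$. Define
$$\varrho=(1+a^2)^{-1/2},\qquad\tilde\chi=\varrho(\chi-a\gamma'),\qquad y=x^\perp+\tilde\chi\zeta^\top/a.$$
Then $|x'-y|\le a|\zeta||\tilde\chi|/2$ and $1-\varrho\le a^2/2$.

Represent $\chi$ and $\tilde\chi$ as $\sqrt\varrho\,\chi_0+\sqrt{1-\varrho}\,\chi_l$ for $l=1,2$, with $\chi_0,\chi_1,\chi_2$ independent and standard. Given $(x^\perp,\chi_0)$, the matrices $x,y$ are iid, and they are $|\zeta|$-Lipschitz in $\chi_1,\chi_2$. The Gaussian Poincaré inequality and (6) prove (8).

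*The error.* Under the same conditioning, consider $O(x)^\top(P(y)-P(x))$ and $\langle P(y),O(y)-O(x)\rangle$. By Poincaré, each has standard deviation at most $C|\zeta|/\lambda$. By exchangeability, the norm of each mean is at most half the mean of $|P(y)-P(x)|\,|O(y)-O(x)|$. Apply (5) and average over $(x^\perp,\chi_0)$, using
$$\mathbb E\langle P(y)-P(x),y-x\rangle=\frac{2(1-\varrho)}a\,\mathbb E\langle P(x),\chi\zeta^\top\rangle\le a\sqrt n\,|\zeta|.$$
Replacing $y$ by $x'$ costs at most $C|x'-y|/\lambda$. Thus, conditionally,
$$\mathbb E\big[|O^\top(P'-P)|+|\langle P',O'-O\rangle|\big]\le C|\zeta|(1+a\sqrt n)/\lambda.$$

The factor $\nu$ contains $\zeta'$, which also enters $x'$. To separate them, rebuild $x'$ from an independent copy $\zeta''$. This changes $P'$ by at most $|\zeta'-\zeta''||\zeta|/\lambda$ and makes it independent of $\zeta'$. By (6),
$$\mathbb E|e_i|\le C\lambda^{-1}\sqrt{n/(m-i)}.$$
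The sum is at most $C\sqrt{nm}/\lambda=C\eta$. ∎

The two middle terms in (7) have mean zero. Summing with $\beta=\eta=(nm)^{1/4}$ gives
$$\mathbb E\rho(\sqrt j\,g,\mathcal T+L_k)\le\mathbb E\rho(g\Sigma_0^{1/2},\mathcal T+k\mathbb B)+C(nm)^{1/4},\tag{9}$$
with $g$ independent of $\Sigma_0$.

### A.3 Comparison in distribution

The next step is a Lindeberg argument. Its added normal variable plays the role of the extra Gaussian term in Gordon's inequality.

**Lemma A.2.** *Let $\Lambda\succeq0$ have trace one. Put*
$$H_i=F_i(x_i)+k-i-\langle\Lambda,\Sigma_i\rangle,\qquad v_i=2-\frac1n\sum_{l>i}|\Lambda\zeta_l|^2.$$
*Let $\varphi$ be bounded and nondecreasing, with three bounded derivatives. Then*
$$\mathbb E\varphi\Big(\frac{H_k}{\sqrt n}+\sqrt2Z\Big)\le\mathbb E\varphi\Big(\frac{H_0}{\sqrt n}+\sqrt{(v_0)_+}\,Z\Big)+\frac{C_\varphi}{\sqrt n}\Big(1+\eta+\sum_{i=1}^k\frac{\|\Lambda_i-\Lambda\|_{L^2}}{\sqrt{m-i}}\Big),$$
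*where $C_\varphi$ depends only on $r$ and the derivative bounds.*

*Proof.* Let $\Psi(h,v)=\mathbb E\varphi(h/\sqrt n+\sqrt{v_+}Z)$ and $\mu_i=\langle\Lambda_i-\Lambda,I-\zeta_i\zeta_i^\top\rangle$. Inequality (7) reads
$$H_i-\zeta_i'^\top\Lambda_i\zeta_i\le H_{i-1}+\mu_i+e_i.$$
Apply $\Psi(\cdot,v_{i-1})$. On the left, integrate out $\zeta_i'$, which is independent of $(H_i,v_{i-1},\Lambda_i,\zeta_i)$. This gives
$$\mathbb E\Psi\big(H_i,(v_{i-1})_++|\Lambda_i\zeta_i|^2/n\big)\le\mathbb E\Psi(H_{i-1}+\mu_i,v_{i-1})+C_\varphi\mathbb E|e_i|/\sqrt n.$$

Since $\Psi$ is Lipschitz in $v$, the left side differs from $\mathbb E\Psi(H_i,v_i)$ by at most
$$C_\varphi n^{-1}\mathbb E\big[|\zeta_i|^2(|\Lambda_i-\Lambda|+\mathbf 1_{\{v_0<0\}})\big].$$
Chebyshev's inequality gives $\mathbb P\{v_0<0\}\le C/n$.

On the right, put $\tilde H=F_{i-1}(x_i)+k-i+1-\langle\Lambda,\Sigma_i\rangle$. Taylor's formula gives
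$$\Psi(H_{i-1}+\mu_i,v_{i-1})\le\Psi(H_{i-1},v_{i-1})+\mu_i\,\partial_h\Psi(\tilde H,v_i)+\frac{C_\varphi}n|\mu_i|\big(|\mu_i|+|H_{i-1}-\tilde H|+|\zeta_i|^2\big).$$
The linear term has mean zero, because $\tilde H$, $v_i$ and $\Lambda_i$ are $\mathcal F_i$-measurable. Bound the remainder by Cauchy–Schwarz and (8), and sum over $i$. ∎

### A.4 Filling out a cone

For a polyhedral cone $\mathcal K\subset\mathbb R^{n\times r}$, define
$$D(\mathcal K)=\min\{i:\mathcal K+L_i=\mathbb R^{n\times r}\}\le n,\qquad w(\mathcal K)=\mathbb E\rho(g,\mathcal K).$$
By duality,
$$\rho(x,\mathcal K)=\max\{\langle P,x\rangle:P\in\mathcal K^\circ,\ \|P\|_*\le1\}.\tag{10}$$

**Proposition A.3.** *If $m\ge1$ is an integer and $w(\mathcal K)^2\le m$, then for all $\tau>0$,*
$$\mathbb P\{D(\mathcal K)>m+\tau(nm)^{1/4}\}\le C/\tau.$$

*Proof.* We begin with a crude bound. If $D(\mathcal K)>s$, some $P\in\mathcal K^\circ$ with $\|P\|_*=1$ has all columns orthogonal to $\gamma_1,\dots,\gamma_s$. One column has norm at least $1/r$. For each column index, the normalized columns of norm at least $1/r$ form a set of Gaussian width at most $rw(\mathcal K)$, by (10) and Jensen's inequality.

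Gordon (1988) shows that the minimum of $|Gx|$ over a closed set of unit vectors, for $G$ standard Gaussian with $s$ rows, has mean at least $\sqrt{s-1}$ minus the width of the set. With Gaussian concentration this gives a constant $C_0$ such that, for integers $j\ge1$,
$$w(\mathcal K)\le2\sqrt j\quad\Longrightarrow\quad\mathbb P\{D(\mathcal K)>C_0j\}\le re^{-j}.\tag{11}$$

We may assume $m\le n$. For $1\le j<m$, apply (9) with $\mathcal T=\mathcal K+j\mathbb B$. The function $\rho(\cdot,\mathcal K)$ is sublinear and $\operatorname{Var}\rho(g,\mathcal K)\le1$. Jensen's inequality gives $\mathbb E\rho(gB,\mathcal K)\le\|B\|w(\mathcal K)$ for fixed $B$. Since $\mathbb E\|\Sigma_0^{1/2}-\sqrt mI\|\le C$, we obtain
$$\mathbb E\big(\rho(g\Sigma_0^{1/2},\mathcal K)-m\big)_+\le C\sqrt m.$$
Consequently $\mathbb E(\sqrt j\,w(\mathcal K+L_k)-j)_+\le C(nm)^{1/4}$.

Use Markov's inequality, and apply (11) to $\mathcal K+L_k$ with the unused columns. The result is
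$$\mathbb P\{D(\mathcal K)>m+C_0j\}\le C(nm)^{1/4}/j+re^{-j}.$$
For $j\ge m$ this follows from (11) directly. Take $j=\lfloor\tau(nm)^{1/4}/C_0\rfloor$. The case $\tau<C_0$ is trivial. ∎

## B From Population Witnesses to the Sample

Constants may now depend on the model and the witnesses.

### B.1 Attainment and growth

A witness can be made square by adding zero columns, with $u=0$ in the new coordinates. Conversely, a nonzero square matrix satisfying the witness conditions reduces to an injective one with the same range. To see this, project $z$ and $u$ onto its row space and take the conditional expectation of the correction.

**Lemma B.1.** *Consider converging parameters and levels, each with a primal witness, or each with a dual witness on a fixed $\mathcal U$. After rescaling, a subsequence of the square versions converges to a nonzero witness for the limiting parameters and level.*

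*Proof.* Normalize $|A_l|^2+|M_l|^2=1$, with $M_l=0$ in the dual case. Let $\pi^l_y(z_0)$ be the class probabilities. The functions $\sqrt{\pi^l_y}\,u_l$ are bounded in $L^2$ of Gaussian measure times counting measure on $y$. Pass to a weak limit $\sqrt{\pi_y}\,u$, with $(A_l,M_l)\to(A,M)$.

Multiply the cone constraint by $\sqrt{\pi_y^l}$. It then asserts membership in a fixed closed convex subset of $L^2$, so it survives the limit. The linear condition in (2) survives by weak convergence, and the moment bound by lower semicontinuity. In the primal case, $A=0$ would force $Mt\in\bigcap_y\mathcal C_y=\{0\}$, contradicting the normalization. ∎

By (F1), a primal witness exists at level $\kappa_\star$. Projecting the witnesses in (F2) onto any $\mathcal U\ne\{0\}$ and taking a limit gives a dual witness on $\mathcal U$ at level $\kappa_\star$. Remove its range from $\mathcal U$ and repeat to obtain a chain.

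**Lemma B.2.** *Every point of a moment set is achieved by a correction with $|u|\le C(1+|z|+|t|)$. In (1), the matrix $M$ can be kept unchanged.*

*Proof.* We use facial reduction (Borwein & Wolkowicz, 1981). Call a measurable family of nonempty polyhedra $\mathcal P=\{u:Lu\le b\}$ *tame* if $L$ takes finitely many values and $b$ grows at most linearly in $(z,t)$. The pointwise constraints in (1) and (2) are tame. We show that any $L^2$ selection $u_0$ of a tame family can be replaced by one of linear growth, with the same $\mathbb E[ut^\top]$ and no larger $\mathbb E[uu^\top]$.

Let $\mathcal N$ be a subspace containing $\mathcal P-\mathcal P$ almost surely, initially $\mathbb R^r$. Let $\mathcal Z$ be the set of pairs $(\mathbb E[uu^\top]+B,\mathbb E[ut^\top])$, where $u$ is an $L^2$ selection and $B\succeq0$ has range in $\mathcal N$. This set is convex. We induct on its dimension.

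By Hoffman (1952), a feasible linear system with a fixed matrix has a solution bounded by a constant times its right side. So the minimum-norm selection has linear growth. Substituting it on $\{|u|>R\}$ shows that selections of linear growth are dense in $L^2$. Their pairs form a dense convex subset of $\mathcal Z$, which must contain the relative interior.

If the pair of $u_0$ is not in the relative interior, it minimizes a nonconstant linear functional on $\mathcal Z$. Then $u_0$ almost surely minimizes some $J(u)=u^\top Qu+u^\top Rt$ over $\mathcal P$, with $Q$ symmetric and positive semidefinite on $\mathcal N$.

For each active set, the KKT conditions are a linear system with right side linear in $(b,t)$. They therefore have a measurable solution $(\hat u,\mu)$ of linear growth. For $u\in\mathcal P$,
$$J(u)-J(\hat u)=(u-\hat u)^\top Q(u-\hat u)+\mu^\top(b-Lu).$$
Put $\mathcal N'=\{x\in\mathcal N:x^\top Qx=0\}$. The minimizers are the points of $\mathcal P\cap(\hat u+\mathcal N')$ at which all constraints with $\mu_l>0$ are tight. This is a tame family containing $u_0$. Its set $\mathcal Z'$, formed with $\mathcal N'$, lies in a proper supporting hyperplane of $\mathcal Z$, so the induction applies. ∎

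### B.2 Sample cones

Attach to (1) and (2), respectively, the polyhedral cones
$$\mathcal K=\{X:\text{for some }M,\ AX_i+Mt_i\in\mathcal C_{Y_i}\text{ for all }i\},$$
$$\mathcal K=\Big\{X:AX_i\in(\mathcal C_{Y_i}\cap\mathcal U)^\circ\text{ for all }i,\ \sum_iX_it_i^\top=0\Big\}.$$
They depend only on $\xi_1,\dots,\xi_n$, which are independent of all variables in Appendix A.

**Lemma B.3.** *For each $B\in\mathcal Q$ there are a symmetric matrix function $h(z,\xi)$ of polynomial growth, with $\mathbb Eh\preceq B$, and a random matrix $U$ such that*
$$g-U\in\mathcal K,\qquad\mathbb E\Big|U^\top U-\sum_ih(g_i,\xi_i)\Big|\le C.$$

*Proof.* Take $u$ from Lemma B.2 and put $u_i=u(g_i,\xi_i)$. For (1), use $U_i=u_i$ and $h=uu^\top$.

For (2), put $x=z-u$, $\omega=xt^\top$ and $\tilde\omega=\omega/(1+|\omega|)$. Note that $\mathbb E\omega=0$. On the span of the support of $\omega$, define
$$\Omega\theta=\mathbb E[\langle\theta,\tilde\omega\rangle\omega],\qquad J\theta=\mathbb E[\langle\theta,\tilde\omega\rangle(ux^\top+xu^\top)].$$
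The operator $\Omega$ is positive definite. Let hats denote sample averages, and put $\theta=\hat\Omega^{-1}\hat\omega$.

Outside an event of probability $O(n^{-2})$, we have $\|\hat\Omega^{-1}\|\le C$ and $|\theta|\le1$. There, set $U_i=u_i+\langle\theta,\tilde\omega_i\rangle x_i$. Each $g_i-U_i$ is a nonnegative multiple of $x_i$, and $\sum_i(g_i-U_i)t_i^\top=0$. On the exceptional event set $U=g$.

Take $h=uu^\top+J\Omega^{-1}\omega$. Off the exceptional event, the remainder is
$$n(\hat J\hat\Omega^{-1}-J\Omega^{-1})\hat\omega+O\Big(|\theta|^2\sum_i|x_i|^2\Big),$$
which is bounded in $L^1$. Cauchy–Schwarz handles the exceptional event. ∎

If $\kappa I\in\mathcal Q$, then $\rho(g,\mathcal K)\le\|U\|$ and Jensen's inequality give $\mathbb E(w(\mathcal K)^2-\kappa n)_+\le C\sqrt n$. Proposition A.3 yields
$$\mathbb P\{D(\mathcal K)>\kappa n+\tau\sqrt n\}\le C/\tau.\tag{12}$$

### B.3 Proof of Theorem 2.2

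Take a primal witness $A_0$ and a chain $A_1,\dots,A_s$ at a common level $\kappa\in(0,1)$. Let the $\gamma_i$ be the noise columns of the design, with $E_i=\operatorname{span}(\gamma_1,\dots,\gamma_i)$. Let $T$ have rows $t_i^\top$.

Write $D_0$ for $D$ of the primal cone. Write $D_l$ for $D$ of the $l$th dual cone, computed with $E_{n-i}^\perp$ in place of $E_i$. These two increasing families of subspaces have the same law. We claim that, with probability $1-O(1/n)$,
$$n-\max_{l\ge1}D_l<d_n-q\le D_0+1.\tag{13}$$

*Upper bound.* Put $k=D_0$. If $[T,\gamma_1,\dots,\gamma_{k+1}]$ has at least $n$ columns, it spans $\mathbb R^n$ and the sample is separable. Otherwise its columns are independent almost surely. Split a matrix of $L_{k+1}\setminus L_k$ into an element $X$ of the primal cone and an element of $L_k$. Then $0\ne X\in L_{k+1}$, and $XA_0^\top+TM^\top$ is a nonzero separator for some $M$.

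*A good event.* Fix $l$ and let $\mathcal G_y=\{x:A_lx\in(\mathcal C_y\cap\mathcal U_l)^\circ\}$. These cones together span their ambient space. Indeed, a nonzero $e$ orthogonal to them would satisfy $e^\top u=e^\top z$, contradicting $\mathbb E[uu^\top]\preceq(1-\kappa)I$.

Suppose $Bt\in\mathcal G_Y^\circ$ almost surely. For $x\in\mathcal G_y$, the affine function $x^\top Bt$ of $z_0$ is then nonpositive everywhere, so it is constant. Thus $Bt$ is a constant vector $e$. Since $e^\top(z-u)\le0$ and $\mathbb E[(z-u)t^\top]=0$, we get $e^\top(z-u)=0$, and hence $B=0$.

It follows that $\min_{|B|=1}\mathbb E\operatorname{dist}(Bt,\mathcal G_Y^\circ)>0$. By a finite net and Chebyshev's inequality, with probability $1-O(1/n)$ only $B=0$ satisfies $Bt_i\in\mathcal G_{Y_i}^\circ$ for all $i$. Work on this event for every $l$.

*Lower bound.* Put $k=n-\max_{l\ge1}D_l$. Let $V=TM^\top+W$ have rows in $\mathcal C_{Y_i}$, with the columns of $W$ in $E_k$. Suppose the rows of $V$ lie in $\mathcal U_l$.

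Every $X$ is the sum of some $X'$ in the $l$th dual cone and a matrix with columns in $E_k^\perp$. Therefore
$$\langle WA_l,X\rangle=\langle VA_l,X'\rangle\le0\quad\text{for all }X,$$
and $WA_l=0$. Now $A_l^\top Mt_i=A_l^\top V_i\in\mathcal G_{Y_i}^\circ$, so $A_l^\top M=0$. The rows of $V$ thus lie in $\mathcal U_{l+1}$. Induction gives $V=0$ and proves (13).

Take $\kappa=\kappa_\star$. Apply (12) to $D_0$, and to each $D_l$ with $1-\kappa$ in place of $\kappa$. The term $O(1/n)$ is absorbed, because the lower tail is empty for $\tau>\sqrt n$. ∎

The argument also shows that any level shared by a primal witness and a chain equals $\kappa_\star$.

## C A One-Sided Limit Theorem

**Proposition C.1.** *Let $\mathcal Q$ be a moment set of either kind, with sample cone $\mathcal K$. Suppose $\kappa\in(0,1)$ and that $\kappa I\in\mathcal Q$ has exactly one multiplier $\Lambda$. Take $h$ from Lemma B.3 for $B=\kappa I$, and put*
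$$\phi=\langle\Lambda,h\rangle,\qquad\Gamma=\tfrac12\mathbb E[\phi\,(zz^\top-I)],\qquad\varsigma=\operatorname{Var}\phi+\frac2\kappa|\Gamma-2\kappa\Lambda|^2-4\kappa|\Lambda|^2.$$
*If $(D(\mathcal K)-\kappa n)/\sqrt n$ is tight, each subsequential limit $X$ satisfies*
$$X+\sqrt8Z\le_{\rm st}N(0,8+\varsigma).$$

*Proof.* Put $m=\lceil\kappa n\rceil$, $j=\lceil n^{3/4}\rceil$, $k=m-j$ and $\mathcal K_i=\mathcal K+L_i$. Write $[P]=(P^\top P)^{1/2}$. Probability bounds below are uniform over deterministic $0\le i\le k$.

*Step 1: mixing corrections.* Uniqueness of $\Lambda$ makes the tangent cone of $\mathcal Q$ at $\kappa I$ a half-space. So for each symmetric $\Delta$ with $\langle\Lambda,\Delta\rangle>0$, there is $a>0$ with $\kappa I+a\Delta\in\mathcal Q$. The same is trivially true for $\Delta=0$.

For $0\le\theta\le a$, average the matrices from Lemma B.3 for $\kappa I$ and $\kappa I+a\Delta$, with weights $1-\theta/a$ and $\theta/a$. Matrix convexity of $U\mapsto U^\top U$ gives $g-U\in\mathcal K$ and
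$$U^\top U\preceq\kappa nI+\theta n\Delta+\sqrt n\,\mathbb H+\mathcal RI,\qquad\mathbb E|\mathcal R|\le C(1+\theta\sqrt n),\tag{14}$$
where $\mathbb H=n^{-1/2}\sum_i(h(g_i,\xi_i)-\mathbb Eh)$.

Cover a large ball by a finite $\epsilon$-net. For each net point $B$, use $\theta=n^{-1/2}$ and $\Delta=(\langle\Lambda,B\rangle+\epsilon)I-B$. If $\|\mathbb H-B\|\le\epsilon$, then $\mathbb H+\Delta\preceq(\langle\Lambda,\mathbb H\rangle+3\epsilon)I$. Since $\mathbb H$ is tight,
$$\rho(g,\mathcal K)^2\le\kappa n+\sum_i(\phi(g_i,\xi_i)-\mathbb E\phi)+o_P(\sqrt n).\tag{15}$$

*Step 2: near-maximizers at every stage.* Proposition A.3, applied conditionally, gives $D(\mathcal K)\le i+w(\mathcal K_i)^2+O_P(\sqrt n)$. The tightness hypothesis and Gaussian concentration then give
$$\rho(\sqrt{m-i}\,g,\mathcal K_i)\ge m-i-O_P(\sqrt n).\tag{16}$$

For an upper bound, put $\delta=n^{5/8}$ and $R_i=(m-i)I+\delta\Delta$. Use (14) with $\theta=2\delta/n$, together with $(mI+B)^2\succeq m^2I+2mB$ for symmetric $B$. This gives $mU^\top U\preceq(R_0+sI)^2$ for a random $s\ge0$ with $\mathbb Es\le C\sqrt n$. Thus $\sqrt mU\in\mathbb B(R_0+sI)$, and
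$$\mathbb E\rho(\sqrt m\,g,\mathcal K+\mathbb BR_0)\le C\sqrt n.$$

Apply (9) with $i$ columns and $\mathcal T=\mathcal K+\mathbb BR_i$. Since $\mathbb BR_0\subset\mathbb BR_i+i\mathbb B$ and $\mathbb E\|g(\Sigma_0^{1/2}-\sqrt mI)\|\le C\sqrt n$, we obtain
$$\mathbb E\rho(\sqrt{m-i}\,g,\mathcal K_i+\mathbb BR_i)\le C\sqrt n.$$
Hence, simultaneously for all $P\in\mathcal K_i^\circ$ with $\|P\|_*\le1$,
$$\langle P,\sqrt{m-i}\,g\rangle\le\|PR_i\|_*+O_P(\sqrt n)\le(m-i)\|P\|_*+\delta\langle[P],\Delta\rangle+O_P(\sqrt n).\tag{17}$$
The last step uses $2\|PB\|_*\le\operatorname{tr}[P]+\langle[P],B^2\rangle$ for $B=R_i/(m-i)$, and $\delta^2/j\le\sqrt n$.

Now suppose that such a $P$ satisfies
$$\langle P,\sqrt{m-i}\,g\rangle\ge(k-i)\|P\|_*+j-O_P(\sqrt n).\tag{18}$$
Then $j(1-\|P\|_*)\le\delta\langle[P],\Delta\rangle+O_P(\sqrt n)$. It follows that $\|P\|_*\to1$ and $\langle[P],\Delta\rangle\ge-o_P(1)$. Take $\Delta=\epsilon I\pm(B-\langle\Lambda,B\rangle I)$, with $B$ in a basis of the symmetric matrices. We conclude that (18) implies $[P]\to\Lambda$ in probability.

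*Step 3: the comparison error.* Fix $\ell\ge1$. Run Appendix A conditionally on the $\xi_i$, with $\mathcal T=\mathcal K$ and $\beta=\ell\sqrt n$. Then $\eta\le\ell^{-1/3}\sqrt n$, and
$$f_i(x)=\max\{\langle P,x\rangle-\tfrac\beta2|P|^2:P\in\mathcal K_i^\circ,\ \|P\|_*\le1\}.\tag{19}$$
For $P=P_i(x)$, the matrix $O_i(x)$ maximizes $(k-i)\langle P,O\rangle-\frac\eta2|O|^2$ over $\mathbb B$. Therefore
$$\rho(x,\mathcal K_i)-(k-i)-\frac\beta2\le F_i(x)\le\langle P,x\rangle-(k-i)\|P\|_*-\frac\beta2|P|^2+\frac{r\eta}2.\tag{20}$$

The matrix $x_i\Sigma_i^{-1/2}$ is standard Gaussian and independent of $(\mathcal K_{i-1},\mathcal K_i)$. Its multiples by $\sqrt{m-i}$ and $\sqrt{m-i+1}$ are within $O_P(\sqrt n)$ of $x_i$. So (16) and (20) verify (18) for $P_0(x_0)$ and for each $P_{i-1}(x_i)$. By (16), it also holds for a maximizer in (10) for $\rho(x_k,\mathcal K_k)$. All these matrices have $[P]\to\Lambda$.

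Projection onto $\mathbb B$ truncates singular values, so $\|\Lambda_i-[P_{i-1}(x_i)]\|\le\eta/(k-i+1)$. By boundedness, $\|\Lambda_i-\Lambda\|_{L^2}\to0$ uniformly for $i\le k-j$. The remaining $j$ indices contribute $O(\sqrt{j/n})$ to the error in Lemma A.2. The total error is thus at most $C_\varphi\ell^{-1/3}+o(1)$.

*Step 4: the last stage.* Write $w=w(\mathcal K_k)$. Equations (16) and (17), with $\Delta=0$, give $\sqrt j\,w=j+O_P(\sqrt n)$. Proposition A.3 then yields
$$D(\mathcal K)-m\le w^2-j+O_P((nj)^{1/4})=2(\sqrt j\,w-j)+o_P(\sqrt n).$$
Also $\rho(x_k,\mathcal K_k)=\sqrt j\,w+O_P(\sqrt j)$. Insert the maximizer from (10) into (19). Since $H_k=f_k(x_k)-j$, we get
$$2H_k+\beta|\Lambda|^2\ge D(\mathcal K)-m-o_P(\sqrt n).\tag{21}$$

*Step 5: the first stage.* Put $\tilde g=x_0/\sqrt m$. Its rows have conditional covariance $\Sigma_0/m=I+O_P(n^{-1/2})$. Its law is therefore contiguous to that of $g$, and (15) holds for $\tilde g$.

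With probability tending to one, $\rho(x_0,\mathcal K)\ge k$. On this event, $\langle P,x_0\rangle-k\|P\|_*\le\rho(x_0,\mathcal K)-k$ in (20). Using $2\rho(x_0,\mathcal K)\le m+\rho(\tilde g,\mathcal K)^2$, we obtain
$$2H_0+\beta|\Lambda|^2\le\sum_i(\phi(\tilde g_i,\xi_i)-\mathbb E\phi)-2\langle\Lambda,\Sigma_0-mI\rangle+r\eta+o_P(\sqrt n).\tag{22}$$

Given $\Sigma_0$, the summands are iid. Expanding the Gaussian density shows that their mean is $\langle\Gamma,\Sigma_0/m-I\rangle+O_P(1/n)$. Apply the central limit theorem conditionally, and then to $\Sigma_0$. The first two terms on the right of (22), divided by $\sqrt n$, converge to a centered normal law with variance
$$\operatorname{Var}\phi+2\kappa|\Gamma/\kappa-2\Lambda|^2=\varsigma+4\kappa|\Lambda|^2.$$

Finally, $v_0\to2-\kappa|\Lambda|^2$. Apply Lemma A.2 to $\varphi(2\,\cdot+\ell|\Lambda|^2)$, whose derivative bounds do not depend on $\ell$. By (21) and (22),
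$$\mathbb E\varphi(X+\sqrt8Z)\le\mathbb E\varphi(\sqrt{8+\varsigma}\,Z)+C_\varphi\ell^{-1/3}.$$
Let $\ell\to\infty$. ∎

## D Completion of the Main Proof

**Lemma D.1.** *For a primal witness at level $\kappa=\kappa_\star$ with only one multiplier, $\varsigma$ equals $\sigma^2$ in (3). Moreover, $\sigma^2>0$ and $\sigma^2\ge\operatorname{Var}\mathbb E[u^\top\Lambda u\mid\xi]$.*

*Proof.* By the multiplier property, $\phi=u^\top\Lambda u$ is the squared $\Lambda$-distance from $z$ to the cell $\{x:Ax+Mt\in\mathcal C_Y\}$. So it is unchanged when $u$ is replaced as in Lemma B.2. The same property gives $\Lambda\,\mathbb E[uu^\top]=\kappa\Lambda$.

*Stationarity.* We show that $\Gamma=\kappa\Lambda$, which gives $\varsigma=\sigma^2$. Otherwise choose a symmetric $B$ with $\langle\Gamma-\kappa\Lambda,B\rangle<0$. Put
$$J=\tfrac12\mathbb E[uu^\top\langle B,zz^\top-I\rangle],\qquad\Delta=\kappa B-J-cI.$$
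For small $c>0$ we have $\langle\Lambda,\Delta\rangle>0$. So some correction of linear growth achieves $\kappa I+a\Delta$ with $a>0$.

Mix it into $u$ with weight $\epsilon/a$, and let $z$ have covariance $I+\epsilon B$. The second moment of the mixture is at most
$$\kappa I+\epsilon(J+\Delta)+O(\epsilon^2)=\kappa(I+\epsilon B)-c\epsilon I+O(\epsilon^2).$$
Whitening $z$ produces a primal witness below $\kappa_\star$, contradicting (F1).

*Positivity.* We use the Hermite argument behind the variance bounds of Houdré & Kagan (1995). As a function of $z$, the squared distance satisfies $\nabla\phi=2\Lambda u$ and $0\preceq\nabla^2\phi\preceq2\Lambda$. Since $\mathbb E\nabla^2\phi=2\Gamma$,
$$\mathbb E|\nabla\phi|^2=4\kappa|\Lambda|^2,\qquad\mathbb E|\nabla^2\phi|^2\le2\langle\Lambda,\mathbb E\nabla^2\phi\rangle=4\kappa|\Lambda|^2.$$

Let $a_l$ be the squared $L^2$ norm of the component of $\phi$ of Hermite degree $l$ in $z$. The two left sides are $\sum la_l$ and $\sum l(l-1)a_l$. The identity $1=l-\binom l2+\binom{l-1}2$, for $l\ge1$, gives
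$$\sigma^2\ge\operatorname{Var}\mathbb E[\phi\mid\xi]+\sum_{l\ge3}a_l.$$

If the right side vanished, then for almost every $t$ and every class, $\phi$ would be a polynomial in $z$ with mean $\kappa>0$. But for fixed $t$ the $K$ cells cover $\mathbb R^r$. One has interior, and its polynomial vanishes there, hence everywhere. This is a contradiction. ∎

*Proof of Theorem 2.4.* By Theorem 2.2, $(d_n-\kappa_\star n)/\sqrt n$ is tight. Let $X$ be a subsequential limit. Equations (12) and (13) show that $(D_0-\kappa_\star n)/\sqrt n$ is tight. Proposition C.1, Lemma D.1 and (13) give
$$X+\sqrt8Z\le_{\rm st}N(0,8+\sigma^2).\tag{23}$$
This step uses only the primal half of Definition 2.3.

A member of the chain with no multiplier has $(1-\kappa_\star-\epsilon)I\in\mathcal Q$ for some $\epsilon>0$. By (12), with probability tending to one it does not attain the maximum in (13). So exactly one member has a multiplier, and its $D_l$ exceeds $n-d_n+q$ with probability tending to one. Together with (12), this makes $(D_l-(1-\kappa_\star)n)/\sqrt n$ tight.

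Proposition C.1, applied at $1-\kappa_\star$, shows that $-X+\sqrt8Z$ is stochastically below a centered normal variable. With (23), it follows that $X+\sqrt8Z$ is integrable and has mean zero. Stochastically ordered laws with equal means coincide, so (23) is an equality in law. Dividing characteristic functions gives $X\sim N(0,\sigma^2)$. The limit has a continuous distribution function, so convergence of distribution functions is uniform. ∎

## E Verifying Simplicity

Call the vectors $e_a-e_b$, for distinct classes and with $e_0=0$, the *roots*. They generate the edges of the cones $\mathcal C_y^\circ$. The edges of the cones $\mathcal C_y$ are generated by $-e_1,\dots,-e_q$ and $\mathbf 1$. A matrix having every vector of either family as an eigenvector is scalar.

**Lemma E.1.** *If an invertible primal witness, or an invertible dual witness on $\mathbb R^q$, has a positive-definite multiplier, then it has no other multiplier.*

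*Proof.* Fix a correction $u$ for the witness, and let $\Lambda\succ0$ be a multiplier. In the primal case, $z-u$ is the $\Lambda$-projection of $z$ onto a translate of $A^{-1}\mathcal C_Y$.

In the dual case, consider the convex cone of matrices $\mathbb E[xt^\top]$ with $x\in A^{-1}\mathcal C_Y^\circ$ square-integrable. Its polar is trivial because $\bigcap_y\mathcal C_y=\{0\}$, so it is the whole space. The linear condition in (2) therefore has a Lagrange multiplier. Thus $z-u$ is the $\Lambda$-projection onto $A^{-1}\mathcal C_Y^\circ$ of $z$ plus a linear function of $t$.

In either case, fix $\xi$ and an edge $e$ of the cone. An open set of $z$ projects into that edge, and there the derivative of $z-u$ is $ee^\top\Lambda/(e^\top\Lambda e)$. A second multiplier $\Lambda'$ may be taken positive definite, by averaging with $\Lambda$. It describes the same map, so $\Lambda'e$ is parallel to $\Lambda e$ for every edge. Hence $\Lambda^{-1}\Lambda'$ is scalar, and $\Lambda'=\Lambda$. ∎

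*Proof of Proposition 3.1.* **(a)** A witness of rank one has at most one multiplier, and for $K=2$ a chain has one member.

**(b)** The average of two distinct trace-one positive-semidefinite $2\times2$ matrices is positive definite. By Lemma E.1, every witness for $K=3$ has at most one multiplier. It remains to consider a chain with two members of rank one.

If the range of $A_1$ contains no root, it meets just one cone $\mathcal C_y^\circ$ away from the origin, in a half-line. Then $z-u$ has one sign and vanishes off class $y$, so $A_1$ can be replaced by a suitably signed edge of that cone. We may therefore take $A_1=e_a-e_b$ and complete the chain on $\mathcal U_2=\{v_a=v_b\}$.

By Moreau's decomposition of $z$ in $L^2$, the least second moments for these two members are $1-\kappa_{a|b}$ and $1-\kappa_{c|ab}$. Both members have a multiplier only in the excluded case.

For $S\succ0$, write the objective defining $\kappa_{I|J}$ as an integral against the Gaussian density of the log-odds. It is real analytic in $(\theta,S,b_0)$, and it is coercive with positive-definite Hessian in $\theta$. Its minimum is therefore analytic.

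At $S=0$ and $b_0=0$, we have $\kappa_{a|b}=1/3$, whereas $\psi(s)+\psi(-s)\ge1$ gives $\kappa_{c|ab}>1/3$. By continuity the two analytic functions are not identical, so they agree only on a null set.

**(c)** Under (4), $A$ is a primal witness at level $\kappa$. Also $A^\circ=A^{-\top}\Lambda$ is a dual witness at that level, with correction $u^\circ=z-u$.

*A pairing inequality.* Take any square primal and dual witnesses on $\mathbb R^q$, at levels $\kappa$ and $\kappa^\circ$, with one of them invertible. After rotating the Gaussian vector of either one, $B=A^{\circ\top}A$ is positive semidefinite and nonzero. Write
$$v=A(z-u)+Mt,\qquad p=A^\circ(z-u^\circ),\qquad|x|_B^2=x^\top Bx.$$
Then
$$0\ge2\mathbb E[p^\top v]=\mathbb E|z-u-u^\circ|_B^2+\operatorname{tr}B-\mathbb E|u|_B^2-\mathbb E|u^\circ|_B^2.\tag{24}$$
Thus $\kappa^\circ\le\kappa$. If the levels agree, then $B(z-u-u^\circ)=0$ and $p^\top v=0$ almost surely.

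Suppose both witnesses are invertible and have the same level. Pairing them with the witnesses of Appendix B.1 shows that this level is $\kappa_\star$. Inequality (24) holds for all admissible corrections, so $B/\operatorname{tr}B$ is a multiplier of both. By Lemma E.1, the threshold is simple.

*Nearby parameters.* We first show that, under (4), every witness on $\mathbb R^q$ at level $\kappa_\star$ is invertible. For each root $\alpha$ there is an event of positive probability on which $p$ is a nonzero multiple of $\alpha$. On it, given $t$, the vector $v$ fills the relative interior of the facet normal to $\alpha$.

Pair another primal witness $A'$ with $A^\circ$. Its predictor must be $v'=A'(z-u)+M't$, and $\alpha^\top v'=0$ on this event. So $A'^\top\alpha$ is parallel to $A^\top\alpha$ for every root, and $A'$ is a multiple of $A$.

Likewise, another dual witness $A'$ has $p'=A'(A^\circ)^{-1}p$. This vector lies in $\mathcal C_Y^\circ$ and is orthogonal to $v$, so it is parallel to $\alpha$ on the same event. Hence $A'$ is a multiple of $A^\circ$.

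Now let parameters converge to $(S,b_0)$, and take primal and dual witnesses at their thresholds. Lemma B.1 gives subsequential limits at a common level, which is $\kappa_\star$ by (24). The limits are invertible. So the witnesses are eventually invertible, and those thresholds are simple.

*Exchangeable models.* Take $A=(I+\mathbf 1\mathbf 1^\top)^{1/2}$ and $\Lambda=I/q$. Class permutations act orthogonally on the cones $\mathcal D_y$ and preserve the law of $(z,z_0,Y)$. They fix no nonzero vector and commute only with scalar matrices.

The function $\mathbb E\operatorname{dist}^2(z+Bt,\mathcal D_Y)$ is convex and coercive in $B$. Averaging a minimizer over the permutations gives one with $Bt=cz_0$. Take $M=AB$. Stationarity gives $\mathbb E[ut^\top]=0$. Symmetry makes $\mathbb E[uu^\top]$ and $\mathbb E[uz^\top]$ scalar, and $u^\top(z+cz_0-u)=0$ makes their traces equal. This is (4).

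**(d)** Given $z_0$ and $Y\ne q$, the label follows a softmax law with $K-1$ classes. By (F2) and Lemma B.2, that smaller model has an invertible dual witness at some level $\kappa'>0$, with $x=z-u$ of linear growth.

Replace $x$ by $x\mathbf 1_{\{Y\ne q\}}/\mathbb P(Y\ne q\mid z_0)$. This satisfies (2) in the full model, with range $e_q^\perp$. By dominated convergence, it is a witness at level $\kappa'/2$ once $b_{0,q}$ is sufficiently negative.

Meanwhile $\kappa=\kappa_{q|\{0,\dots,q-1\}}\to0$, because an intercept is fitted. At level $\kappa$, the vector $e_q$ is both a primal witness and a dual witness on $\mathbb Re_q$. It completes a chain whose first member has no multiplier. By Appendix B.3, $\kappa=\kappa_\star$. ∎

## F A Non-Gaussian Window

*Proof of Proposition 3.2.* The class probabilities are proportional to $(\epsilon,e^{\vartheta w},e^{-\vartheta w})$, where $w$ is standard normal. Constants below are uniform in $\epsilon\le1$ and large $\vartheta$.

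*The two binary thresholds.* By symmetry and convexity, the optimal predictor for $\kappa_{1|2}$ has the form $\mu\vartheta w$. Thus
$$\vartheta\kappa_{1|2}=\min_\mu\sqrt{\frac2\pi}\int\frac{e^s\,\psi(\mu s)}{\epsilon+2\cosh s}\,e^{-s^2/(2\vartheta^2)}\,ds.$$
The integral is bounded at $\mu=1$ and is always at least $c(1+\mu^2)$. For $\mu\le\mu_0$, with $\mu_0>0$, it is at least $c\min(\vartheta,1/\mu_0)$. So the minimizer satisfies $c\le\mu\le C$, and $\kappa_{1|2}\asymp1/\vartheta$.

Next, $p_0=\mathbb P\{Y=0\}\asymp\epsilon/\vartheta$, and symmetry gives
$$\kappa_{0|12}=\min_a\{p_0\psi(-a)+(1-p_0)\psi(a)\}.$$
This tends to zero with $p_0$. The minimizer solves $(1-p_0)\mathbb E(Z-a)_+=p_0\mathbb E(Z+a)_+$. Hence $a\to\infty$, $\psi(a)=O(p_0a)$ and $\kappa_{0|12}\sim p_0a^2$.

Fix $\epsilon_0\in(0,1)$. For large $\vartheta$, we have $\kappa_{0|12}>\kappa_{1|2}$ at $\epsilon=\epsilon_0$, and the reverse as $\epsilon\to0$. Choose $\epsilon<\epsilon_0$ at which both have the same value $\kappa$.

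Isolating class $0$ gives a primal witness of rank one at level $\kappa$. The two binary problems give a chain at that level, as in Appendix E(b). So $\kappa=\kappa_\star$. By Lemma D.1, the variance of this witness satisfies
$$\sigma_1^2\ge p_0(1-p_0)(\psi(-a)-\psi(a))^2\sim\kappa a^2.$$

*A second witness.* Let $u_1=z_1+\mu\vartheta w$ if this quantity is negative and $Y=1$, or positive and $Y=2$. Otherwise let $u_1=0$. Put $s=z_1+\mu\vartheta w-u_1$. For a constant $h>0$, define
$$u_2=\begin{cases}(z_2-h-|s|)_+,&Y\ne0,\\-(h+|s|-z_2)_+,&Y=0.\end{cases}$$
The observed class has a maximal score in $(z_2-u_2-h,\ s,\ -s)$. Subtracting the class-0 score gives (1) with an invertible $A$.

We have $\mathbb Eu_1^2=\kappa$. Changing the signs of $w$ and $z_1$, and swapping classes 1 and 2, shows that $\mathbb E[u_1u_2]=0$. Rescaling $w$ by $\vartheta$, as in the integral above, gives $\mathbb P\{u_1\ne0\}+\mathbb Eu_1^4\le C/\vartheta$. The density of $z_1+\mu\vartheta w$ is at most $C/\vartheta$. Therefore
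$$\mathbb Eu_2^2\le\frac C\vartheta\Big\{(1+h^2)\epsilon_0+\psi(h)+\int_h^\infty\psi\Big\}.$$

Choose $h$ large and then $\epsilon_0$ small, so that $\mathbb Eu_2^2<\kappa$. The only multiplier of this witness is then $e_1e_1^\top$. Its variance satisfies $\sigma_2^2\le\mathbb Eu_1^4\le C\kappa$. For large $\vartheta$ we thus have $\sigma_1\ne\sigma_2$.

Every subsequential limit $X$ satisfies (23) with both variances. Two normal laws can be stochastically ordered only if their variances agree. A Gaussian $X$ would therefore have variance equal to both $\sigma_1^2$ and $\sigma_2^2$, which is impossible. ∎
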